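# Sharp Rates for Zero-Effect Regions: Multiscale Randomization Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment, the units in some covariate region may not respond to treatment at all. Li and Zhang (2026) gave a finite-sample valid upper confidence bound for the size of the largest such region. Its excess over the true sample fraction is at most of order $(\log n/n)^{1/(2\beta+2\nu)}$, where $\beta$ governs the growth of effects away from the zero-effect set and $\nu$ governs the number of affected units. They showed that this is optimal up to the logarithm when all pairs $(\beta,\nu)$ with the same sum are pooled. We determine the minimax rate for each pair and each dimension $d$, with no logarithmic gap. For $\beta>0$, it is $(\log n/n)^{1/(2\beta+1)}$ when $d=1$ and $n^{-1/(2\beta+\nu+\min\{\nu,d/2\})}$ when $d\ge2$. This is a polynomial improvement, under the same assumptions, whenever $\nu>d/2$. In all remaining cases we remove the logarithm. The rates are attained by a multiscale bound whose validity still rests on randomization alone.

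## 1 Introduction

An experiment can show that a treatment works without showing that it works throughout the sample. A drug may improve the average outcome and still do nothing for patients within some range of age and baseline risk. To judge how widely the drug acts, one wants to know how large such a range could be. The answer is useful only if the data can pin it down with reasonable precision.

Randomization tests (Fisher, 1935) now give exact inference on quantiles of individual effects (Caughey et al., 2023) and help locate the experimental blocks in which effects occur (Bowers et al., 2026). The closest work to ours is Li and Zhang (2026). They introduced the size $K_0$ of the largest unaffected nearest-neighbour region and bounded it by inverting local tests with a linear statistic. They proved that the excess of their bound, divided by $n$, is $O\{(\log n/n)^{1/(2\gamma)}\}$, where $\gamma=\beta+\nu$. They also proved a lower bound of order $n^{-1/(2\gamma)}$ over the union of all classes with the same $\gamma$. Their least favourable effects have $\beta=0$. This leaves open whether the logarithm is needed, and what the optimal exponent is for any $\beta>0$.

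Our tools come from signal detection. We use multiscale scans (Dümbgen and Spokoiny, 2001; Arias-Castro et al., 2005), quadratic tests combined over scales (Spokoiny, 1996; Ingster and Suslina, 2003), and lower bounds from sparse mixtures (Baraud, 2002). Permutation versions of such tests are studied by Walther (2010), Arias-Castro et al. (2018) and Kim et al. (2022). Chhor et al. (2022) study sparse detection with unequal variances. The exponent $1/(2\beta+1)$ is familiar from the estimation of a single cusp or threshold (Raimondo, 1998; Mallik et al., 2011). In the present problem, every sufficiently large region must be rejected at once, and the covariates and the bounded baseline means are arbitrary.

**Contributions.** We construct a bound that attains the rates in Table 1, and we prove matching lower bounds. The constant $a$ in the table measures how far affected units lie from the zero-effect set. Li and Zhang's assumption has $a>0$ whenever $\beta>0$, and their case $\beta=0$ corresponds to $a=0$.

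| Parameters | Covariates | Minimax excess |
|---|---|---|
| $a=\beta=0$, or $\nu\le d/2$ | worst case | $n^{-1/(2\beta+2\nu)}$ |
| $a>0$, $d\ge2$, $\nu>d/2$ | worst case | $n^{-1/(2\beta+\nu+d/2)}$ |
| $a>0$, $d=1$ | any | $(\log n/n)^{1/(2\beta+1)}$ |
| $a>0$, $\nu>d/2$ | regular (Definition 2) | $(\log n/n)^{1/(2\beta+d)}$ |

*Table 1. The earlier upper bound is $(\log n/n)^{1/(2\beta+2\nu)}$ in every row. The lower bounds hold when the constants $a$ and $c$ in Assumption 2 are sufficiently small.*

For example, with one covariate and effects that grow linearly away from a zero-effect block, the rate improves from $(\log n/n)^{1/4}$ to $(\log n/n)^{1/3}$. With a constant effect outside the block, it improves from $(\log n/n)^{1/2}$ to $\log n/n$. The last two rows also allow effects of both signs.

Section 2 reviews the linear bound. Section 3 adds quadratic and scan statistics. Section 4 states the results, and the appendices contain the proofs.

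## 2 From local tests to an upper confidence bound

### 2.1 Preliminary: neighbourhoods and the linear bound

We use the setting of Li and Zhang (2026). Of $n$ units, $n_1$ are treated completely at random, and $\pi=n_1/n$. Unit $j$ has covariates $X_j$, assignment $Z_j$, observed outcome $Y_j=Y_j(Z_j)$ and effect $\tau_j=Y_j(1)-Y_j(0)$.

Rank the units in each of $d$ chosen covariates, breaking ties by a fixed rule. Let $v_j\in(0,1]^d$ be the vector of ranks of unit $j$, divided by $n$. We call $(v_1,\dots,v_n)$ the *design*, and say that unit $j$ lies in a set if $v_j$ does. The neighbourhood $N_i^{(k)}$ consists of the $k$ units closest to $v_i$ in Euclidean distance, with ties resolved by the first coordinate. The family $\mathcal N$ of neighbourhoods has at most $n^2$ members. The target is
$$
K_0=\max\{|B|:B\in\mathcal N,\ \tau_j=0\text{ for all }j\in B\}.
$$
An empty maximum is zero throughout.

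For a statistic $T$, an observed vector $z$, and $M$ independent draws $z^{(1)},\dots,z^{(M)}$ from the law of $z$, define
$$
\tilde p(T)=\frac{1+\#\{m:T(z^{(m)})\ge T(z)\}}{M+1}. \tag{1}
$$
Let $\bar Y_B$ be the mean outcome in $B$. Li and Zhang's statistic and bound are
$$
T_B(z)=\sum_{j\in B}(z_j-\pi)(Y_j-\bar Y_B),\qquad
\widehat K^{\rm lin}=\max\{|B|:B\in\mathcal N,\ \tilde p(T_B)>\alpha\}.
$$

### 2.2 Where the linear statistic loses power

Suppose $d=1$, $K_0\asymp n$, and the effect at distance $x$ from the zero-effect block is $x^\beta$. A block that extends $nu$ units past the boundary has total effect of order $nu^{\beta+1}$. The noise in $T_B$ comes from the whole block and has order $\sqrt n$. Detection therefore needs $nu^{2\beta+2}\gtrsim1$.

The affected units are adjacent, however. A sum over those units alone has noise of order $\sqrt{nu}$ and needs only $nu^{2\beta+1}\gtrsim1$. This clustering requires no extra assumption: if one unit is far from the zero-effect set, then so are all units near it.

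## 3 Multiscale tests

### 3.1 Independent labels

Nonlinear statistics are easier to study with independent assignments. We obtain these by setting aside a vanishing fraction of units, in the spirit of Hájek's (1960) coupling of simple random and Bernoulli sampling.

Put $\phi=1-n^{-1/4}$ and, independently of the data, draw
$$
(n_+,n_-,n_\circ)\sim\operatorname{Multinomial}\{n;\ \phi\pi,\ \phi(1-\pi),\ 1-\phi\}.
$$
List the treated units in uniformly random order, followed by the controls in uniformly random order. Give the first $n_+$ units the label $\omega_j=1-\pi$, the last $n_-$ the label $\omega_j=-\pi$, and the others the label $\omega_j=0$.

**Lemma 1 (Labels).** *Given the covariates and potential outcomes, the $\omega_j$ are independent and identically distributed with mean zero. The event $\mathcal G=\{\omega_j\in\{0,Z_j-\pi\}\text{ for all }j\}$ fails with probability at most $2\exp\{-2\min(\pi,1-\pi)^2\sqrt n\}$.*

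### 3.2 Quadratic and scan statistics

Let $L=\lceil\log_2n\rceil$. For $0\le\ell\le L$, partition $(0,1]^d$ into half-open cubes of side $2^{-\ell}$, called the *cells* of level $\ell$. Sums over a cell $D$ run over its units, and $|D|$ is their number. The cells of level $\ell$ cut $B$ into nonempty pieces, whose collection is $\mathcal P_\ell(B)$. Define
$$
q_E(x)=\frac1{|E|}\Bigl(\sum_{j\in E}x_j+\sum_{j,j'\in E,\ j\ne j'}x_jx_{j'}\Bigr),\qquad
Q_{B,\ell}(\omega)=\sum_{E\in\mathcal P_\ell(B)}q_E(\omega\odot Y),
$$
where $\odot$ is the entrywise product. The first sum in $q_E$ retains the signal of a unit that is alone in its cell. Also define
$$
S_B(\omega)=\max_D\frac{|\sum_{j\in D}\omega_jY_j|}{(\sum_{j\in D}Y_j^2)^{1/2}},
$$
with $0/0=0$. Here $D$ ranges over nonempty cells of all levels whose units all belong to $B$. We compute (1) for these statistics from $M$ simulated label vectors, shared across regions.

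To divide the error level among scales, fix a finite or countable set $\mathcal K=\{\kappa_1,\kappa_2,\dots\}\subset(1,\infty)$, such as all rationals above one. Put
$$
w_\ell=\frac1{2(L+1)}+\sum_{t\le\min(n,|\mathcal K|)}2^{-t-1}\,\mathbf 1\{\ell=\lceil\kappa_t^{-1}\log_2n\rceil\},
$$
so that $\sum_\ell w_\ell\le1$. Reject $B$ if
$$
\tilde p(T_B)\le\frac\alpha3,\quad\text{or}\quad
\tilde p(S_B)\le\frac\alpha3,\quad\text{or}\quad
\tilde p(Q_{B,\ell})\le\frac{\alpha w_\ell}3\ \text{ for some }\ell. \tag{2}
$$
Our bound $\widehat K$ is the largest size of a neighbourhood that is not rejected.

## 4 Theory

### 4.1 Setup

The dimension $d$ is fixed. The first two results need no outcome model. Coverage follows from the intersection–union argument (Berger, 1982), as it does for the linear bound.

**Theorem 1 (Validity).** *For all $n$, $M\ge1$ and $\alpha\in(0,1)$,*
$$
\mathbb P\{\widehat K\ge K_0\mid X,Y(0),Y(1)\}\ge1-\alpha.
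$$

**Proposition 1 (Computation).** *The bound $\widehat K$ can be computed in $O(Mn^2\log n)$ operations.*

### 4.2 Power analysis

We condition on the covariates and take $\pi\in[\pi_{\min},1-\pi_{\min}]$ for a fixed $\pi_{\min}>0$. The two assumptions below are due to Li and Zhang (2026).

**Assumption 1 (Outcome model).** $Y_j(0)=\mu_j+\epsilon_j$ and $Y_j(1)=Y_j(0)+\tau_j$, for fixed numbers with $|\mu_j|\le\mu_{\max}$ and $|\tau_j|\le\tau_{\max}$. The errors are independent, centred, $\sigma$-sub-Gaussian, and independent of $Z$.

**Definition 1 (Zero-effect set).** A zero-effect set is a nonempty closed set $\mathcal Z_0\subseteq[0,1]^d$ whose units are exactly those with $\tau_j=0$.

**Assumption 2.** Let $\lambda,c>0$, $\beta\ge0$, $\nu\ge1$ and $a\ge0$, with $a>0$ if $\beta>0$. For some zero-effect set,
$$
\tau_j\ge\lambda\operatorname{dist}(v_j,\mathcal Z_0)^\beta\qquad\text{whenever }v_j\notin\mathcal Z_0, \tag{3}
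$$
and every $B\in\mathcal N$ with $u_B:=(|B|-K_0)/n>0$ satisfies
$$
\#\{j\in B:v_j\notin\mathcal Z_0,\ \operatorname{dist}(v_j,\mathcal Z_0)\ge au_B\}\ge cnu_B^\nu. \tag{4}
$$

When $\beta=0$, Li and Zhang impose no distance requirement, which is the case $a=0$. The subcase $\beta=0<a$ covers, for instance, a constant effect outside a block. We use the convention $0^0=1$.

**Definition 2 (Regular designs).** A sequence of designs is regular if there are $\Lambda\ge1$ and levels $\ell_n$ such that $r_n:=2^{-\ell_n}=o\{(\log n/n)^{1/(2\beta+d)}\}$ and each cell of level $\ell_n$ holds between $nr_n^d/\Lambda$ and $\Lambda nr_n^d$ units.

Every one-dimensional design is regular. If $\beta>0$, independent draws from a covariate law with copula density bounded above and below satisfy the count condition with probability tending to one. Appendix B.1 verifies both facts.

**Theorem 2 (Upper bound).** *Fix $\alpha,\zeta\in(0,1)$. Suppose Assumptions 1 and 2 hold and $M\ge72\alpha^{-1}(L+1)\log(2n^2/\zeta)$. In each case below there is a constant $\Gamma$ such that, for all sufficiently large $n$,*
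$$
\mathbb P\Bigl\{\frac{\widehat K-K_0}{n}\le\Gamma\rho_n\Bigr\}\ge1-\zeta .
$$

*(a) For every design, one may take $\rho_n=n^{-1/(2\beta+2\nu)}$. This rate also holds for $\widehat K^{\rm lin}$ when $M\ge12\alpha^{-1}\log(2n^2/\zeta)$.*

*(b) Let $a>0$ and $\kappa=2\beta+\nu+d/2$. For every design, one may take $\rho_n=n^{-1/\kappa}$ if $\kappa\in\mathcal K$, and $\rho_n=(\sqrt{\log\log n}/n)^{1/\kappa}$ otherwise.*

*(c) Let $a>0$. For regular designs, one may take $\rho_n=(\log n/n)^{1/(2\beta+d)}$. This remains true with $|\tau_j|$ in place of $\tau_j$ in (3), provided that effects have a common sign within each connected component of $[0,1]^d\setminus\mathcal Z_0$.*

*The constant $\Gamma$ and the threshold on $n$ depend only on the fixed parameters and $\mathcal K$, and in (c) on $\Lambda$ and $(r_n)$.*

In (a), the parameters of Assumption 2 enter only through $\lambda ca^\beta$ and $\beta+\nu$. The result is therefore uniform over Li and Zhang's pooled class and closes their logarithmic gap in every fixed dimension. Parts (b) and (c) improve the exponent exactly when $\nu>d/2$. This includes every $\nu$ when $d=1$. It also includes the value $\nu=(d+1)/2$ that Li and Zhang suggest for a flat zero-effect boundary.

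Apart from the choice of $\mathcal K$, the procedure uses none of the model parameters. Any given $\kappa$ can be placed in $\mathcal K$, and one choice of $\mathcal K$ serves all rational exponents. Moreover, $\widehat K$ never exceeds the linear bound at level $\alpha/3$. It thus inherits Li and Zhang's sharper guarantee for small $K_0$.

For the lower bounds, take $\mu_j=0$ and independent $N(0,\sigma^2)$ errors with $\sigma>0$. For a given design, let $\mathcal F_n$ be the set of $\tau\in[0,\tau_{\max}]^n$ that satisfy Assumption 2 with one fixed tuple $(\lambda,a,c,\beta,\nu)$. Call a possibly randomized bound $U$ *honest* if $\mathbb P_\tau(U\ge K_0)\ge1-\alpha$ for all $\tau\in\mathcal F_n$. Such a bound may use all the parameters.

**Theorem 3 (Lower bound).** *Let $\alpha+\zeta<1$ and $\lambda d^{\beta/2}\le\tau_{\max}$. Suppose $a,c\le c_0$, where $c_0>0$ is absolute in (a) and (b) and depends only on $d$ and $\Lambda$ in (c). In each case below there is $c_*>0$ such that, for all sufficiently large $n$, every honest $U$ satisfies*
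$$
\sup_{\tau\in\mathcal F_n}\mathbb P_\tau\Bigl\{\frac{U-K_0}{n}\ge c_*\rho_n\Bigr\}>\zeta .
$$

*(a) If $a=\beta=0$, this holds for some design with $\rho_n=n^{-1/(2\nu)}$.*

*(b) If $a>0$ and $d\ge2$, it holds for some design with $\rho_n=n^{-1/(2\beta+\nu+\min\{\nu,d/2\})}$.*

*(c) If $a>0$ and $\nu>d/2$, it holds for every regular sequence of designs with $\rho_n=(\log n/n)^{1/(2\beta+d)}$.*

Part (a) is Li and Zhang's lower bound, included for completeness. Parts (b) and (c) are new. Together, Theorems 2 and 3 give Table 1. In particular, the logarithm in its last two rows cannot be removed.

The proof keeps Li and Zhang's device of two zero-effect regions. The smaller region fixes $K_0$, while effects are hidden inside the larger. When $a>0$, the hidden effects must fill whole cubes. In (b), we arrange the ranks so that many cubes of side $\delta$ hold only about $\delta^{-2\beta}$ units. An effect of size $\delta^\beta$ on one such cube has bounded signal-to-noise ratio. One-dimensional ranks are equally spaced and allow no such arrangement, which is why $d=1$ has its own rate.

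Finally, the polynomial gain cannot come from a better analysis of the linear bound.

**Proposition 2 (The linear bound).** *In the Gaussian model, let $d=1$, $\alpha<1/2$ and $\mathcal Z_0=[0,\lfloor n/2\rfloor/n]$, with equality in (3). Then (4) holds with $\nu=1$ and $a=c=1/2$. For some $\eta>0$, all $M$ and all large $n$,*
$$
\mathbb P\Bigl\{\frac{\widehat K^{\rm lin}-K_0}{n}\ge\eta\,n^{-1/(2\beta+2)}\Bigr\}\ge\frac{1-2\alpha}{4}.
$$

## 5 Discussion

The precision attainable for $K_0$ depends on $\beta$, $\nu$ and $d$ separately. A linear statistic is minimax optimal when affected units can be scattered freely, or when $\nu\le d/2$. Otherwise, statistics that aggregate within cells improve the exponent and keep finite-sample validity.

Several questions remain. We do not know whether the iterated logarithm in Theorem 2(b) is needed to adapt to all real exponents at once. For regular designs with $\nu\le d/2$, we give upper bounds only. Effects of both signs are handled only for regular designs, and the dimension is not allowed to grow. Our results concern rates, and we report no simulations. Dividing the level and setting units aside may outweigh the gains in small samples.

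# Appendices

## A Technical proofs

### A.1 Validity and computation

**Proof of Lemma 1.** Under complete randomization, the list of units is a uniform random permutation, independent of the multinomial counts. Arranging multinomial counts in uniform random order gives independent labels, equal to $1-\pi$, $-\pi$ and $0$ with probabilities $\phi\pi$, $\phi(1-\pi)$ and $1-\phi$. Their mean is zero.

The event $\mathcal G$ holds if $n_+\le n_1$ and $n_-\le n-n_1$. These thresholds exceed the means by $\pi n^{3/4}$ and $(1-\pi)n^{3/4}$. Hoeffding's inequality gives the stated bound. ∎

**Proof of Theorem 1.** We may assume $K_0>0$. Fix a zero-effect neighbourhood $B$ of size $K_0$. Its outcomes do not depend on $Z$, so each statistic in (2) is a fixed function of $Z$ or of $\omega$. Its observed and simulated values are exchangeable, and hence $\mathbb P(\tilde p\le t)\le t$ for all $t$. The levels in (2) sum to at most $\alpha$. With probability at least $1-\alpha$, therefore, $B$ is not rejected and $\widehat K\ge K_0$. ∎

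**Proof of Proposition 1.** Sorting neighbours costs $O(n^2\log n)$. For each centre and draw, add the units in order of distance. For each cell, keep the current count and the sums of $\omega_jY_j$, $(\omega_jY_j)^2$ and $Y_j^2$. These determine $q_E$ and the scan ratio in constant time. Adding a unit changes one cell per level. The scan is a running maximum, updated when a cell becomes complete, and $T_B$ needs three running sums. Each of the $(M+1)n^2$ additions thus costs $O(L)$. ∎

### A.2 Concentration and geometry

We use two standard inequalities for independent centred variables $V_j$.

**(C1)** Suppose their sub-Gaussian norms are at most $K$. Let $b$ be a vector and $H$ a matrix with zero diagonal. For $x\ge1$, with probability at least $1-4e^{-x}$,
$$
|b^\top V+V^\top HV|\le C_K\{(\|b\|_2+\|H\|_F)\sqrt x+\|H\|_{\rm op}\,x\}.
$$
This combines the sub-Gaussian tail bound with Theorem 1.1 of Rudelson and Vershynin (2013).

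**(C2)** If $\mathcal A$ is a family of subsets of a finite index set with VC dimension at most $d'$, then
$$
\mathbb E\max_{A\in\mathcal A}\Bigl|\sum_{j\in A}V_j\Bigr|\le C_{d'}\Bigl(\sum_j\mathbb EV_j^2\Bigr)^{1/2}.
$$
To obtain this, symmetrize, condition on $V$, and apply Dudley's entropy bound with the VC covering bound for the measure proportional to $V_j^2$. See van der Vaart and Wellner (1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4).

Each neighbourhood is the set of units in the union of an open ball and the intersection of a closed ball with a half-space. Hence $\mathcal N$ has VC dimension bounded in terms of $d$ (ibid., Lemma 2.6.17).

All cubes below have sides parallel to the axes. The *radius* of $B=N_i^{(k)}$ is $r=\max_{j\in B}\|v_j-v_i\|\le\sqrt d$. Every unit at distance less than $r$ from $v_i$ belongs to $B$.

**(G1)** *We have $|B|\le2rn+1$.* Indeed, the first coordinates of the units are distinct multiples of $1/n$.

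**(G2)** *Let $x\in[0,1]^d$ satisfy $\|x-v_i\|\le r$, and let $0<t\le r$. Some closed cube in $[0,1]^d$ of side $t/(4\sqrt d)$ lies within distance $t$ of $x$ and has all its units in $B$.*

To see this, take a cube $K\subset[0,1]^d$ of side $r/(2\sqrt d)\le1/2$ with a vertex at $v_i$. It lies within $r/2$ of $v_i$. By convexity, the cube $x+\frac t{2r}(K-x)$ lies in $[0,1]^d$ and in the open ball of radius $r$ about $v_i$. Its points are within $3t/4$ of $x$.

**(G3)** *In a regular design, a cube in $[0,1]^d$ of side $s\ge4r_n$ holds at most $\Lambda n(2s)^d$ units. If closed, it contains a cell with at least $n(s/4)^d/\Lambda$ units. Also, for a constant $C_1=C_1(d,\Lambda)$ and all $r,s\ge0$,*
$$
\#\{j:r\le\|v_j-v_i\|\le r+s\}\le C_1n(s+r_n). \tag{5}
$$

For the lower bound, the cube contains a cell with side in $(s/4,s/2]$, which is a union of cells of level $\ell_n$. For the upper bounds, cover the set by the level-$\ell_n$ cells that meet it and compare volumes.

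### A.3 Proof of Theorem 2

**Notation.** Constants $C$, and those implicit in $\lesssim$, may depend on the fixed parameters but not on $n$ or $\Gamma$. We choose $\Gamma\ge1$ large and then take $n$ large. Put $u=\Gamma\rho_n\le1$.

Call $B\in\mathcal N$ *large* if $|B|\ge K_0+nu$. It suffices to reject every large $B$. By (4), each contains at least $cnu^\nu$ affected units at distance at least $au$ from $\mathcal Z_0$. We call these the *counted* units.

The *exact* $p$-value is the probability, given $(Y,Z,\omega)$, that one fresh draw gives a statistic at least as large as the observed one. Steps 2–4 prove the following claim in the respective cases:

$(\ast)$ For one specified test, with probability at least $1-\zeta/2$, the exact $p$-value of every large $B$ is at most a quarter of that test's level.

**1. Common events.** Define
$$
\xi_j=\omega_j(\mu_j+\epsilon_j+\tau_j\mathbf 1\{\omega_j>0\}),\qquad
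\theta_j=\mathbb E\xi_j=\phi\pi(1-\pi)\tau_j,\qquad
\xi_j^\circ=\xi_j-\theta_j .
$$
The $\xi_j^\circ$ are independent and have bounded sub-Gaussian norms. On $\mathcal G$ we have $\omega\odot Y=\xi$.

Since $|Y_j|\le C+|\epsilon_j|$ and $\mathbb E\exp(\epsilon_j^2/C)\le2$, a Chernoff bound shows that
$$
\sum_{j\in A}Y_j^2\lesssim|A|+\log n \tag{6}
$$
fails with probability at most $n^{-3}$ for each fixed set $A$. Let $\mathcal E$ be the event that $\mathcal G$ holds and (6) holds for every neighbourhood, nonempty cell and singleton. There are $O(n^2)$ such sets, so $\mathbb P(\mathcal E)\to1$ uniformly. We intersect the events below with $\mathcal E$.

**2. The linear statistic: part (a).** By symmetry, $\mathbb E(\omega_j\mid Z)$ takes one fixed value on treated units and another on controls. Its mean is zero, so it equals $\phi'(Z_j-\pi)$ for a constant $\phi'$. Since
$$
\mathbb E|\omega_j-(Z_j-\pi)|\le n^{-1/4}+\mathbb P(\mathcal G^c),
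$$
we have $\phi'\ge1/2$ for large $n$. Let $y$ be any vector independent of $(Z,\omega)$. Jensen's inequality and (C2), applied given $y$, yield
$$
\mathbb E\max_{B\in\mathcal N}\Bigl|\sum_{j\in B}(Z_j-\pi)y_j\Bigr|
\le2\,\mathbb E\max_{B\in\mathcal N}\Bigl|\sum_{j\in B}\omega_jy_j\Bigr|
\lesssim\mathbb E\|y\|_2. \tag{7}
$$

Take $y_j=\mu_j+\epsilon_j+(1-\pi)\tau_j$. The identity $(Z_j-\pi)Z_j=(1-\pi)(Z_j-\pi)+\pi(1-\pi)$ gives
$$
T_B(Z)=\pi(1-\pi)\sum_{j\in B}\tau_j+\sum_{j\in B}(Z_j-\pi)y_j-\bar Y_B\sum_{j\in B}(Z_j-\pi).
$$
A large $B$ has $|B|\ge nu\ge\sqrt n$, so (6) gives $|\bar Y_B|\lesssim1$. All effects are nonnegative, and the counted units give
$$
\sum_{j\in B}\tau_j\ge\lambda ca^\beta nu^{\beta+\nu}\ge\lambda ca^\beta\,\Gamma\sqrt n .
$$
Apply (7) to $y$ and to the vector of ones, and use Markov's inequality. With probability at least $1-\zeta/2$, the event $\mathcal E$ holds and $T_B(Z)\ge(\Gamma/C-C)\sqrt n$ for all large $B$.

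Under a fresh assignment, $T_B$ has mean zero and variance
$$
\frac{n\pi(1-\pi)}{n-1}\sum_{j\in B}(Y_j-\bar Y_B)^2\lesssim n,
$$
by (6). Chebyshev's inequality makes the exact $p$-value at most $\alpha/12$ for large $\Gamma$. This proves $(\ast)$ for both $\widehat K$ and $\widehat K^{\rm lin}$.

**3. The quadratic statistic: part (b).** Let $x_n=1$ if $\kappa\in\mathcal K$, and $x_n=\log\log n$ otherwise. Then $n\rho_n^\kappa=\sqrt{x_n}$. Set
$$
\ell=\lceil\log_2(1/\rho_n)\rceil\le L,\qquad N=2^{\ell d},\qquad N'=2^{\ell(d-1)}.
$$
The definition of the weights gives $\log(1/w_\ell)\lesssim x_n$. Since $2^\ell$ grows polynomially in $n$,
$$
N'x_n\log^2n=o(N). \tag{8}
$$

*Signal.* For a set $E$ of units, put $m_E=\mathbb Eq_E(\xi)=q_E(\theta)\ge0$. Write $m(B)=\sum_{E\in\mathcal P_\ell(B)}m_E$.

Take $\Gamma\ge2\sqrt d/a$, so that cells of level $\ell$ have diameter at most $au/2$. If a piece $E$ contains a counted unit, all its units are at distance at least $au/2$ from $\mathcal Z_0$. By (3), they satisfy
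$$
\theta_j\ge\vartheta:=\min\{1,\ \phi\pi(1-\pi)\lambda(au/2)^\beta\}\gtrsim u^\beta .
$$
Hence $m_E\ge\vartheta+(|E|-1)\vartheta^2\ge|E|\vartheta^2$. Summing over these pieces gives, for every large $B$,
$$
m(B)\gtrsim nu^{\nu+2\beta}\ge\Gamma\sqrt{x_n}\,\rho_n^{-d/2}\gtrsim\Gamma\sqrt{x_nN}. \tag{9}
$$

*Noise in one piece.* Expanding around $\theta$,
$$
q_E(\xi)-m_E=\sum_{j\in E}b_j\xi_j^\circ+\frac1{|E|}\sum_{j\ne j'\in E}\xi_j^\circ\xi_{j'}^\circ,
\qquad b_j=\frac{1+2\sum_{j'\in E\setminus\{j\}}\theta_{j'}}{|E|}. \tag{10}
$$
The matrix of the quadratic term has Frobenius and operator norms at most one. Also, $(\sum_{j\in E}\theta_j)^2\le|E|(\tau_{\max}^2+m_E)$. Therefore
$$
\sum_{j\in E}b_j^2\le2+8(\tau_{\max}^2+m_E),\qquad \operatorname{Var}q_E(\xi)\lesssim1+m_E. \tag{11}
$$

*Noise in all neighbourhoods.* Let $B$ have centre $v_i$ and radius $r$. Call a level-$\ell$ cell *inner* if its centre is at distance less than $r-\sqrt d\,2^{-\ell}$ from $v_i$. All units of an inner cell belong to $B$. Any other cell containing a unit of $B$ lies within $2\sqrt d\,2^{-\ell}$ of the sphere of radius $r$. By comparing volumes, there are $O(N')$ such cells.

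Split $\mathcal P_\ell(B)$ into $\mathcal I_B$, the nonempty inner cells $D$ with $m_D\le1$, and the remainder $\mathcal R_B$. Then $|\mathcal R_B|\le CN'+m(B)$.

The variables $q_D(\xi)-m_D$, indexed by the nonempty level-$\ell$ cells with $m_D\le1$, are independent and centred. Their variances are bounded, by (11). The set $\mathcal I_B$ selects the cells whose centres lie in a ball, so these sets form a family of VC dimension at most $d+1$. By (C2) and Markov's inequality, with probability at least $1-\zeta/8$,
$$
\max_B\Bigl|\sum_{D\in\mathcal I_B}\{q_D(\xi)-m_D\}\Bigr|\lesssim\sqrt N .
$$

For $\mathcal R_B$, sum (10) over its disjoint pieces. The resulting matrix is block diagonal, with operator norm at most one. Apply (C1) with $x=3\log n$, use (11), and take a union bound over $\mathcal N$. With probability at least $1-4/n$, for all $B$,
$$
\Bigl|\sum_{E\in\mathcal R_B}\{q_E(\xi)-m_E\}\Bigr|
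\le C\sqrt{\{N'+m(B)\}\log n}+C\log n
\le\frac{m(B)}2+C\sqrt{N'}\log n .
$$
On these events and $\mathcal G$, equations (8) and (9) give
$$
Q_{B,\ell}(\omega)\ge\frac{m(B)}2-C\sqrt N\ge(\Gamma/C-C)\sqrt{x_nN}\quad\text{for all large }B. \tag{12}
$$

*Reference distribution.* Put $W_E=|E|^{-1}\sum_{j\in E}Y_j^2$. Jensen's inequality gives $\mathbb EW_D^2\le\max_j\mathbb EY_j^4\lesssim1$. With probability at least $1-\zeta/8$, the sum of $W_D^2$ over nonempty level-$\ell$ cells is therefore $O(N)$. Equation (6) for singletons gives $W_E\lesssim\log n$ for every $E$. Separating inner cells from the other pieces, we obtain for all $B$
$$
\sum_{E\in\mathcal P_\ell(B)}W_E^2\lesssim N+N'\log^2n\lesssim N .
$$

Given the data, write $Q_{B,\ell}(\omega')=b^\top\omega'+\omega'^\top H\omega'$ for a fresh label vector $\omega'$. Within a piece $E$, the coefficients are $b_j=Y_j/|E|$ and $H_{jj'}=Y_jY_{j'}/|E|$ for $j\ne j'$. All other entries vanish. Thus
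$$
\|b\|_2^2\le\sum_EW_E\lesssim N,\qquad
\|H\|_F^2\le\sum_EW_E^2\lesssim N,\qquad
\|H\|_{\rm op}\le\max_EW_E\lesssim\log n .
$$
Apply (C1) with $x=\log\{48/(\alpha w_\ell)\}\lesssim x_n$ and use (8). The fresh statistic exceeds $C\sqrt{x_nN}$ with conditional probability at most $\alpha w_\ell/12$. For large $\Gamma$, the observed value in (12) is above this threshold. The excluded events have total probability at most $\zeta/4+o(1)$, which proves $(\ast)$.

**4. The scan statistic: part (c).** For large $n$ we have $nu\ge2$. By (G1), a large $B$ has radius at least $u/4$. Apply (G2) at a counted unit, with $t=\min\{a/2,1/4\}\,u$. Since $r_n=o(u)$, (G3) gives a cell $D$ with $|D|\gtrsim nu^d\ge\log n$. All its units belong to $B$, and the whole cell is at distance at least $au/2$ from $\mathcal Z_0$.

The cell is connected, so its effects share a sign under either version of the hypothesis. Hence $|\sum_{j\in D}\theta_j|\gtrsim|D|u^\beta$.

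There are at most $n(L+1)$ nonempty cells. By (C1), with probability tending to one, all of them satisfy $|\sum_{j\in D}\xi_j^\circ|\lesssim\sqrt{|D|\log n}$. For the chosen cell, $|D|u^{2\beta}\gtrsim nu^{2\beta+d}\ge\Gamma\log n$. Consequently,
$$
\Bigl|\sum_{j\in D}\xi_j\Bigr|\ge(\sqrt\Gamma/C-C)\sqrt{|D|\log n}.
$$
By (6), $\sum_{j\in D}Y_j^2\lesssim|D|$. For large $\Gamma$, it follows that $S_B(\omega)\ge\sqrt{\log n}$ for every large $B$.

Fresh labels are centred and lie in an interval of length one. Hoeffding's inequality bounds the exact $p$-value by $2n(L+1)e^{-2\log n}$, which tends to zero. This proves $(\ast)$.

**5. Monte Carlo error.** This step follows Li and Zhang (2026). Let $\alpha'$ be the level of the test in $(\ast)$. For $\widehat K$ we have $\alpha'\ge\alpha/\{6(L+1)\}$, and for $\widehat K^{\rm lin}$ we have $\alpha'=\alpha$. In both cases, $M\alpha'\ge12\log(2n^2/\zeta)\ge2$.

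Given the data, on the event in $(\ast)$, the count in (1) is binomial with success probability at most $\alpha'/4$. Non-rejection requires this count to be at least $M\alpha'/2$. By Markov's inequality, this has probability at most
$$
2^{-M\alpha'/2}(1+\alpha'/4)^M\le e^{-M\alpha'/12}\le\frac{\zeta}{2n^2}.
$$
A union bound over $\mathcal N$, together with $(\ast)$, shows that all large neighbourhoods are rejected with probability at least $1-\zeta$. ∎

### A.4 Proof of Theorem 3

**Setup.** Let $0<\varepsilon\le1$ and let $m,h\ge1$ be integers. An *$\varepsilon$-frame* consists of:

- disjoint neighbourhoods $A$ and $B$ with $|A|=m$ and $|B|=m+h$;
- a closed set $\mathcal Z\subseteq[0,1]^d$ whose units are exactly those of $A\cup B$;
- an open cube $J\subset\mathcal Z$ whose units belong to $B$.

We require two properties.

**(F1)** For every $s>0$, at most $ns/\varepsilon$ units satisfy $0<\operatorname{dist}(v_j,\mathcal Z)<s$.

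**(F2)** Suppose $I\in\mathcal N$, $|I|>m$ and $|I\setminus(A\cup B)|<\varepsilon n$. Then either $I$ is disjoint from $B$, or $I$ is disjoint from $A$ and contains every unit of $J$.

For an open set $H\subseteq J$, define
$$
\tau_j^H=\lambda\operatorname{dist}(v_j,\mathcal Z\setminus H)^\beta\,\mathbf 1\{v_j\notin\mathcal Z\setminus H\}.
$$
This vector lies in $[0,\tau_{\max}]^n$, has zero-effect set $\mathcal Z\setminus H$, and satisfies (3). We take $c_0=\varepsilon^2/8$.

**Roadmap.** Steps 1 and 2 turn a frame into a lower bound. Steps 3 and 4 construct designs and frames for (a) and (b). Steps 5 and 6 treat regular designs.

**1. Verification of the assumptions.** We claim that $\tau^\emptyset\in\mathcal F_n$, with $K_0=m+h$. We also claim that $\tau^H\in\mathcal F_n$, with $K_0=m$, whenever
$$
\#\{j:v_j\in H,\ \operatorname{dist}(v_j,H^c)\ge2ah/n\}\ge n(2h/n)^\nu. \tag{13}
$$
Let $k_0$ be the claimed value of $K_0$, and take $I\in\mathcal N$ with $|I|=k_0+t$ and $t\ge1$.

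Suppose first that $|I\setminus(A\cup B)|\ge\varepsilon t/2$. Apply (F1) with $s=\varepsilon^2t/(4n)\ge at/n$. At least $\varepsilon t/4\ge cn(t/n)^\nu$ units of $I$ are at distance at least $s$ from $\mathcal Z$. This is the count in (4).

Otherwise $|I\setminus(A\cup B)|<\min\{\varepsilon n,t/2\}$, and (F2) applies. If $I$ were disjoint from $B$, we would have $|I|<m+t/2$, which is false. So $I$ is disjoint from $A$, contains the units of $J$, and satisfies $k_0+t<m+h+t/2$. For $k_0=m+h$ this is impossible. For $k_0=m$ it gives $t<2h$, and (13) supplies the count in (4).

In particular, every neighbourhood larger than $k_0$ contains an affected unit. The neighbourhood $B$ is unaffected under $\tau^\emptyset$, and $A$ is unaffected under $\tau^H$. Hence $K_0=k_0$ in both cases, and the claims follow.

**2. Distance between the distributions.** Suppose $J$ contains $N$ disjoint open cubes of side $\delta$. Suppose each holds at most $b_+$ units, of which at least $b_->0$ are at distance at least $2ah/n$ from its boundary. Put
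$$
s=\lceil n(2h/n)^\nu/b_-\rceil,\qquad \chi=b_+\lambda^2\delta^{2\beta}/\sigma^2 .
$$
We show that the condition
$$
e^\chi s^2/N\le\log\{1+(1-\alpha-\zeta)^2\} \tag{14}
$$
implies $\sup_{\tau\in\mathcal F_n}\mathbb P_\tau(U-K_0\ge h)>\zeta$ for every honest $U$.

Condition (14) gives $s\le N$. Let $S$ be a uniformly chosen set of $s$ cubes, with union $H(S)$. Then $H(S)$ satisfies (13). Put $\Delta^S=\tau^{H(S)}-\tau^\emptyset$.

The point of $\mathcal Z$ nearest to a unit outside $\mathcal Z$ is not an interior point, so it is not in $H(S)$. Thus $\Delta^S$ vanishes outside $H(S)$. The boundary of each cube lies in $\mathcal Z\setminus H(S)$, so $0\le\Delta_j^S\le\lambda\delta^\beta$.

Let $\mathbb P_0$ be the law of the data under $\tau^\emptyset$, and let $\mathcal L_S$ be the likelihood ratio of $\tau^{H(S)}$ against it. The Gaussian moment formula gives
$$
\mathbb E_0(\mathcal L_S\mathcal L_{S'}\mid Z)=\exp\Bigl(\sigma^{-2}\sum_jZ_j\Delta_j^S\Delta_j^{S'}\Bigr)\le e^{\chi|S\cap S'|}.
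$$
For independent $S$ and $S'$, the overlap is hypergeometric. Its moment generating function is at most that of a $\operatorname{Binomial}(s,s/N)$ variable (Hoeffding, 1963, Theorem 4). Therefore
$$
\mathbb E_0(\mathbb E_S\mathcal L_S)^2\le\{1+(e^\chi-1)s/N\}^s\le\exp(e^\chi s^2/N)\le1+(1-\alpha-\zeta)^2 .
$$
By the Cauchy–Schwarz inequality, the mixture over $S$ is within total variation distance $(1-\alpha-\zeta)/2$ of $\mathbb P_0$. Auxiliary randomization does not increase this distance.

Honesty gives $\mathbb P_0(U\ge m+h)\ge1-\alpha$. The same event thus has probability greater than $\zeta$ under the mixture, and hence under some $\tau^{H(S)}$. For that vector $K_0=m$, as required.

**3. A frame for nearly diagonal designs.** Let $m=\lfloor n/4\rfloor$ and $p=\lfloor7n/8\rfloor$, and let $1\le h,q\le n/100$. Call the units $p+1,\dots,p+q$ the *core*. A unit $j$ outside the core has all its ranks equal to $j$. In each coordinate, the core ranks are an arbitrary permutation of $p+1,\dots,p+q$. Take
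$$
A=\{1,\dots,m\}=N_1^{(m)},\qquad B=\{n-m-h+1,\dots,n\}=N_n^{(m+h)},
$$
$$
\mathcal Z=\Bigl[0,\frac mn\Bigr]^d\cup\Bigl[\frac{n-m-h+1}n,1\Bigr]^d,\qquad
J=\Bigl(\frac{p+1/2}n,\frac{p+q+1/2}n\Bigr)^d .
$$
We show that this is a frame with $\varepsilon=1/100$ for large $n$.

Call the units outside $A\cup B$ the *middle* units. They lie on the diagonal and number at least $n/3$. For any $s>0$, at most $2ns$ of them are within distance $s$ of $\mathcal Z$. This gives (F1).

Let $I$ be as in (F2), with centre $i$. For a middle unit $t$, the ranks of $i$ are either all at most $t$ or all at least $t$. In the first case, $t$ is strictly closer to $i$ than every unit of $B$ is. In the second, it is strictly closer than every unit of $A$. If $I$ met both $A$ and $B$, it would therefore contain all middle units, which is excluded.

It remains to treat $I$ disjoint from $A$. Then $|B\setminus I|<h+n/100\le n/50$. So $I$ contains a unit $j\le p$ and a unit $j'>p+2q$, because $B$ has more than $n/50$ units of each kind. If $i\le p+q$, every core unit is strictly closer to $i$ than $j'$ is, in each coordinate. If $i>p+q$, every core unit is strictly closer than $j$. Hence $I$ contains the core, proving (F2).

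**4. Parts (a) and (b).** Let $\eta\in(0,1)$ be a small constant. Implicit constants below do not depend on $\eta$ once $n$ is large.

For (a), take a diagonal core with $q=\lfloor n/100\rfloor$, and let $h=\lceil\eta n\rho_n\rceil$. Use cubes of side $1/n$ centred at the core units. Then $b_\pm=1$, $N=q$, $\chi=\lambda^2/\sigma^2$ and $s^2/N\lesssim\eta^{2\nu}+o(1)$. So (14) holds for small $\eta$.

For (b), let $h$ be the least multiple of four that is at least $\eta n\rho_n$. Put
$$
\delta=\frac hn,\quad G=\Bigl\lfloor\frac n{100h}\Bigr\rfloor,\quad q=Gh,\quad
b=\lceil\delta^{-2\beta}\rceil,\quad R=\min\Bigl\{G^{d-1}-1,\Bigl\lfloor\frac h{2b}\Bigr\rfloor\Bigr\}.
$$
Write $\kappa_*=\min\{2\beta+2\nu,\ 2\beta+\nu+d/2\}$, so that $\delta\sim\eta n^{-1/\kappa_*}$. Since $\kappa_*\ge2\beta+2$, we have $h/b\asymp n\delta^{2\beta+1}\to\infty$. Thus $R\ge1$ for large $n$.

Cut $J$ into $G^d$ open cubes of side $\delta$, indexed by $(\mathbb Z/G\mathbb Z)^d$. Choose $R$ distinct nonzero index vectors $t$ with $t_1=0$. Call the cubes with indices $(x,\dots,x)+t$ *light*, where $x$ ranges over $\mathbb Z/G\mathbb Z$. Place $b$ core units in each light cube and $h-Rb$ in each diagonal cube $(x,\dots,x)$.

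This placement can be realized by ranks. Fixing one coordinate of the index defines a slab with exactly $R$ light cubes and one diagonal cube. The slab has $h$ units and $h$ available ranks in that coordinate. Since $Rb\le h/2$, we can give its light units distinct ranks from the central $h/2$, and give the remaining ranks to its diagonal units. Do this for every slab and coordinate.

Every light unit is then at distance at least $\delta/4\ge2ah/n$ from the boundary of its cube. Apply Step 2 to the light cubes, with $b_\pm=b$. We have
$$
N=RG\asymp\min\{\delta^{-d},\ n\delta^{2\beta}\}\to\infty,\qquad
\chi\le\frac{2\lambda^2}{\sigma^2},\qquad s\le1+2^\nu n\delta^{2\beta+\nu}.
$$
It follows that
$$
\frac{s^2}N\lesssim\frac1N+\bigl(n\delta^{2\beta+\nu+d/2}\bigr)^2+n\delta^{2\beta+2\nu}\lesssim o(1)+\eta^{\kappa_*}.
$$
So (14) holds for small $\eta$. In both parts $h/n\ge\eta\rho_n$, which proves (a) and (b).

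**5. A frame for regular designs.** Let $\delta=\eta(\log n/n)^{1/(2\beta+d)}$, so that $r_n=o(\delta)$.

We first find balls with few units just outside them. Fix a centre $v_i$ and a number $0<k\le n$, and let $F(r)$ count the units within distance $r$ of $v_i$. Let $r_0$ be the least radius with $F(r_0)\ge k$. Choose $r\ge r_0$ to maximize $F(r)-2C_1nr$ over $[r_0,\infty)$. A maximizer exists because $F$ is a bounded, nondecreasing, right-continuous step function. Maximality gives
$$
F(r+s)-F(r)\le2C_1ns\qquad\text{for every }s>0. \tag{15}
$$
Maximality and (5) also give
$$
2C_1n(r-r_0)\le F(r)-F(r_0)\le C_1n(r-r_0+r_n).
$$
Hence $r-r_0\le r_n$. Fewer than $k$ units are at distance less than $r_0$, so another use of (5) gives $k\le F(r)\le k+2C_1nr_n$.

Choose two centre units within $\sqrt d\,r_n$ of $(1/4,1/2,\dots,1/2)$ and $(3/4,1/2,\dots,1/2)$. By (G3), the balls of radius $1/10$ about them each hold at least $2p_0n$ units, for some $p_0=p_0(d,\Lambda)>0$.

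Apply the construction at the first centre with $k=p_0n$. Let $A$ be the units in the resulting closed ball, and put $m=|A|$. Apply it at the second centre with $k=m+n\delta/2$ to obtain $B$, with ball radius $r_B$. For large $n$, both radii are below $1/10$ and
$$
n\delta/2\le h:=|B|-m\le n\delta .
$$
By (G1), $r_B\ge p_0/4$. Let $\mathcal Z$ be the union of the two balls, and let $J$ be the open cube of diameter $r_B$ about the second centre. Equation (15) gives (F1) whenever $\varepsilon\le1/(4C_1)$.

Let $I$ be as in (F2), and suppose it meets both $A$ and $B$. Its radius is then at least $1/10$. The segment joining a unit of $I\cap A$ to a unit of $I\cap B$ contains a point $x$ with first coordinate $1/2$. Apply (G2) at $x$ with $t=1/10$. The resulting cube has first coordinates in $[0.4,0.6]$, so it is disjoint from $\mathcal Z$. By (G3), it contains at least $\varepsilon n$ units of $I$ if $\varepsilon=\varepsilon(d,\Lambda)$ is small enough. This contradicts the choice of $I$.

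It remains to treat $I$ disjoint from $A$. For large $n$ we then have $|B\setminus I|<h+\varepsilon n\le2\varepsilon n$. Let $v_i$ be the centre of $I$, and suppose $I$ omits a unit located at $v\in J$. Every point of the half-space
$$
\{y:\langle y-v,\ v-v_i\rangle>0\}
$$
is farther from $v_i$ than $v$ is, so this half-space holds no unit of $I$. The ball of radius $r_B/2$ about $v$ lies inside the ball defining $B$. Its intersection with the half-space contains an open ball of radius $r_B/4\ge p_0/16$. By (G3), that ball holds at least $2\varepsilon n$ units if $\varepsilon$ is small enough. They all belong to $B\setminus I$, a contradiction. This proves (F2).

**6. Part (c).** The cube $J$ contains $N\asymp\delta^{-d}$ disjoint open cubes of side $\delta$. Apply (G3) to each of them and to its concentric closed cube of side $\delta/2$. Since $2ah/n\le\delta/4$, we may take $b_\pm\asymp n\delta^d$. Then
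$$
\chi\le C\eta^{2\beta+d}\log n,\qquad s\lesssim1+\delta^{\nu-d},\qquad
\frac{s^2}N\lesssim\delta^d+\delta^{2\nu-d}.
$$
Because $2\nu>d$, the last quantity is $O(n^{-\iota})$ for some $\iota>0$ that does not depend on $\eta$. Choose $\eta$ so that $C\eta^{2\beta+d}<\iota$. Then $e^\chi s^2/N\to0$, and (14) holds for large $n$. Step 2 gives the conclusion with $c_*=\eta/2$. ∎

## B Supporting calculations

### B.1 Regular designs

For $d=1$, take $\ell_n=\lfloor\log_2n\rfloor$. Then $1\le nr_n<2$ and each cell holds one or two units. Definition 2 holds with $\Lambda=2$ for every $\beta\ge0$.

For $d\ge2$ and $\beta>0$, suppose the covariates are independent draws from a law with continuous marginals and copula density bounded above and below. Choose a dyadic $r_n\asymp(\log^2n/n)^{1/d}$, which has the order required in Definition 2. Let $\tilde v_j$ be the covariates transformed by their marginal distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality gives
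$$
\max_j\|v_j-\tilde v_j\|_\infty=O_P(n^{-1/2})=o_P(r_n).
$$
With probability tending to one, each cell count therefore lies between the numbers of $\tilde v_j$ in the concentric cubes of sides $r_n/2$ and $2r_n$. These numbers are binomial, with means of order $nr_n^d\asymp\log^2n$. A Chernoff bound and a union bound over at most $n$ cells give the count condition.

### B.2 Proof of Proposition 2

Here $K_0=\lfloor n/2\rfloor$. A block of size $K_0+t$ has at least $t$ affected units. Their distances from $\mathcal Z_0$ are distinct positive multiples of $1/n$, so at least $t/2$ of these distances are at least $t/(2n)$. This verifies (4).

For $\eta\in(0,1)$, let $h=\lceil\eta n^{1-1/(2\beta+2)}\rceil$, and let $B$ consist of the $K_0+h$ units of lowest rank. For large $n$,
$$
\sum_{j\in B}\tau_j\le\lambda n(h/n)^{\beta+1}\le2\lambda\eta\sqrt n .
$$
Let $Z'$ be a fresh assignment and put $f=Z'-Z$. Since $T_B(z)=\sum_{j\in B}(z_j-\bar z_B)Y_j$,
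$$
T_B(Z')-T_B(Z)\ge\sum_{j\in B}(f_j-\bar f_B)\epsilon_j-4\lambda\eta\sqrt n .
$$
Given both assignments, the sum on the right is centred Gaussian. By the law of large numbers for sampling without replacement, its variance is $\sigma^2\pi(1-\pi)n+o_P(n)$. Hence
$$
\mathbb E\,\tilde p(T_B)\ge\mathbb P\{T_B(Z')\ge T_B(Z)\}\ge\tfrac12-C\eta-o(1).
$$
Because $\tilde p\le\alpha+\mathbf 1\{\tilde p>\alpha\}$, the block $B$ is not rejected with probability at least $1/2-\alpha-C\eta-o(1)$. On that event $\widehat K^{\rm lin}\ge K_0+h$. Taking $\eta$ small proves the proposition. ∎
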